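# Private Synthetic Graphs from a Single Convex Program

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eliáš, Kapralov, Kulkarni and Lee showed that, for a graph with $n$ vertices and total edge weight at most $m$, one can release in polynomial time an $(\epsilon,\delta)$-differentially private synthetic graph that preserves all cuts up to expected error $O\big(\sqrt{mn/\epsilon}\,\log^2(n/\delta)\big)$. We give a short proof of this theorem. Our mechanism solves one convex program, which yields a distribution on pairs of vertices, and outputs about $\epsilon m$ independent samples from it. Both precision and privacy follow from the first-order optimality condition of the program. The proof needs no mirror descent, no Gaussian sampling and no composition theorem, and it reduces the factor $\log^2(n/\delta)$ to $\sqrt{\log n\log(1/\delta)}$.

## 1 Introduction

Suppose that the edges of a graph record who communicates with whom, and that analysts want to know how strongly various groups of people are tied to each other. The owner of the graph cannot publish it, but may be able to publish a substitute. Differential privacy [10] requires the distribution of the substitute to depend very little on any one edge. This leads to the following question.

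*How accurately can an efficient private mechanism reproduce all cuts of a graph in a synthetic graph on the same vertices?*

Accuracy is measured by the cut distance $d_{\rm cut}$, the largest error in the weight between two vertex sets (see Section 3). Eliáš, Kapralov, Kulkarni and Lee [12] achieved expected error $O\big(\sqrt{mn/\epsilon}\,\log^2(n/\delta)\big)$ and showed that this is optimal up to logarithmic factors. We reprove their upper bound in a slightly stronger form.

**Theorem 1.1.** *Let $n\ge2$, $m>0$ and $0<\epsilon,\delta\le 1/2$. There is an $(\epsilon,\delta)$-differentially private mechanism which, given an $n$-vertex graph $G$ with nonnegative edge weights of sum at most $m$, outputs in polynomial time a graph $G'$ with nonnegative edge weights such that*
$$\mathbb E[d_{\rm cut}(G,G')]\le O\Big(\sqrt{\tfrac{mn}{\epsilon}\,\log n\,\log\tfrac1\delta}\Big).$$

Since $\sqrt{\log n\log(1/\delta)}\le\log(n/\delta)\le\log^2(n/\delta)$, this contains Theorem 1.1 of [12].

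Our mechanism fits a random graph model to $G$ by penalized maximum likelihood and outputs one sample from the fitted model. The fit is deterministic, and the randomness of the sample alone provides privacy. Beyond calculus and linear algebra, the analysis uses only Hoeffding's bound. The ellipsoid method and Pinsker's inequality give the running time, and the Laplace mechanism covers a trivial range of parameters.

### 1.1 Putting our result in context

Gupta, Roth and Ullman [16] and Blocki, Blum, Datta and Sheffet [4] gave efficient mechanisms with error about $n^{3/2}/\epsilon$. To do better on sparse graphs, the authors of [12] run private mirror descent. Each round solves a semidefinite relaxation of the cut norm [3] with a log-determinant regularizer, and releases a Gaussian vector whose covariance is the solution. Their analysis combines the convergence theorem for stochastic mirror descent, Danskin's theorem, a stability bound proved through Bregman divergences, two applications of the Hanson–Wright inequality, and advanced composition.

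The later work that we know of builds on this scheme. Liu, Upadhyay and Zou [19] and Aamand et al. [1] use it as a subroutine. Peng and Xu [22] adapt it to triangle motifs, and Fan et al. [13] adapt it to multiplicative error. Most recently, Eliáš et al. [11] and Liu and Meng [18] obtained multiplicative error $1\pm\gamma$ with nearly linear additive error. For inverse-polynomial parameters the additive error in [18] is $O(n\log n/(\epsilon\gamma))$. Optimizing $\gamma$ then gives error $O(\sqrt{mn\log n/\epsilon})$ on cuts $(S,V\setminus S)$, which is better than our bound by a factor $\sqrt{\log(1/\delta)}$. Both papers keep the multiplicative updates and the Gaussian samples, and add further components to them. Our contribution is a proof that needs neither the updates nor the Gaussians.

Several of our ingredients come from earlier work.

- The relaxation, and the idea of stabilizing it with $\log\det$, are from [12].
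- Query release was cast as a zero-sum game by Hsu, Roth and Ullman [17]. Without the $\log\det$ term, our objective is an entropy-regularized dual of such a game. Micali, Lezane and Betken [20] study a dual of this kind and solve it by private convex optimization.
- Boedihardjo, Strohmer and Vershynin [5] obtain private synthetic Boolean data by sampling from a fitted distribution without adding noise. Sampling from exponential weights also provides the privacy inside the iterative algorithms of [14, 15].
- Comparing two optimality conditions is the standard way to prove stability under regularization (cf. [7]). Bounding a moment of the privacy loss is the method of [2, 9, 21].

The step that we believe to be new is Lemma 4.4. It shows that, when entropy and $\log\det$ regularize the same program, the fitted distribution is stable enough for an entire graph to be sampled from it privately.

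## 2 Our techniques

Let $p$ be a distribution on pairs of vertices such that the graph with weights $mp$ is close to $G$. If we draw $k\approx\epsilon m$ pairs from $p$ and give each weight $m/k$, all cuts are preserved up to a further $O(m\sqrt{n/k})=O(\sqrt{mn/\epsilon})$, which we can afford. The difficulty is privacy. Edge sampling is considered and set aside in [12, Section 2], because under the usual sampling rules the probability of a pair changes drastically when that pair becomes an edge.

We use a different rule. We take $p_e\propto\exp(\beta s_e)$, where the scores $s_e$ are read off a positive definite matrix $X$. The matrix maximizes the scaled log-likelihood of $G$ plus $\lambda\log\det X$. The optimality condition compares $X$ with an arbitrary feasible matrix $Z$, and we use it in two ways.

First, let $Z$ encode a cut. The condition then says that $mp$ has error $O(m\log n/\beta+\lambda n)$ on this cut.

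Second, let $Z$ be the optimum for a neighboring graph, with distribution $\tilde p$. Adding the conditions for the two graphs bounds two quantities at once. Every log-ratio $\log(p_e/\tilde p_e)$ is $O(\beta/\lambda)$, and the symmetrized Kullback–Leibler divergence of $p$ and $\tilde p$ is $O(\beta/(\lambda m))$. The factor $1/m$ in the second bound pays for all $\epsilon m$ samples, and privacy follows when $\lambda/\beta\approx\epsilon^{-1}\log(1/\delta)$. Balancing the two error terms at this ratio gives the theorem.

## 3 Preliminaries

Let $V=\{1,\dots,n\}$. We identify a graph with its weight vector $w\in\mathbb R_{\ge0}^{\binom V2}$ and write $A_w$ for its adjacency matrix. All logarithms are natural. For symmetric matrices we write $X\bullet Z=\operatorname{tr}(XZ)$, which is nonnegative if $X,Z\succeq0$. On positive definite matrices, $\log\det X$ is strictly concave and has gradient $X^{-1}$.

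### 3.1 Approximate differential privacy

Graphs $w$ and $\tilde w$ are *neighbors* if $\|w-\tilde w\|_1\le1$. A mechanism $M$ is *$(\epsilon,\delta)$-differentially private* if, for all neighbors and all events $Q$,
$$\mathbb P(M(w)\in Q)\le \exp(\epsilon)\,\mathbb P(M(\tilde w)\in Q)+\delta .$$

### 3.2 Cut distance

As in [12], the cut distance of graphs with weights $w$ and $w'$ is
$$d_{\rm cut}(w,w')=\max_{S,T\subseteq V}\big|\mathbf 1_S^\top(A_w-A_{w'})\mathbf 1_T\big|,$$
where $S$ and $T$ may overlap. To bound it for a sampled graph we use the following form of Hoeffding's bound.

**Proposition 3.1** ([6, Lemma 2.2 and Section 2.5])**.** *Suppose that each of $Y_1,\dots,Y_N$ is a sum of $k$ independent mean-zero random variables, each confined to an interval of length $2$. Then $\mathbb E[\max_iY_i]\le\sqrt{2k\log N}$.*

### 3.3 Convex optimization

The next theorem is needed only for the running time. As in [12], we count operations on real numbers.

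**Theorem 3.2** (Ellipsoid method, see [8, Section 2.2])**.** *Let $K\subset\mathbb R^d$ be a compact convex set that contains a ball of radius $\rho$ and lies in a given ball of radius $R$. Let $f\colon K\to[-U,U]$ be concave and differentiable. For any $\gamma>0$, a point $x\in K$ with $f(x)\ge\max_Kf-\gamma$ can be found in $O\big(d^2\log(2+\frac{R}{\rho}+\frac{UR}{\gamma\rho})\big)$ steps. Each step uses one call to a separation oracle for $K$, at most one evaluation of $f$ and $\nabla f$, and $O(d^2)$ further operations.*

## 4 Algorithm

Two ranges of parameters are trivial. If $\epsilon m<1$, we output the empty graph, whose error is at most $2m\le2\sqrt{m/\epsilon}$. If $\epsilon m>n^3$, we add independent Laplace noise of scale $1/\epsilon$ to the weight of every pair and replace negative results by $0$. This is $(\epsilon,0)$-private [10], and its expected error is at most $2\binom n2/\epsilon\le\sqrt{mn/\epsilon}$. From now on we assume $1\le\epsilon m\le n^3$.

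Let $\Omega=\binom V2\cup\{\bot\}$, so that $|\Omega|\le n^2$. The symbol $\bot$ means "no edge" and absorbs the unused weight when $\|w\|_1<m$. We regard graphs as vectors in $\mathbb R^\Omega$ that vanish at $\bot$. Our domain is the compact convex set
$$\mathcal D=\{X\in\mathbb R^{2n\times2n}:\ X\text{ is symmetric},\ X\succeq I,\ X_{ii}\le2\ \text{for all } i\}.$$
A matrix $X$ determines a vector of *scores* $s(X)\in\mathbb R^\Omega$, which is linear in $X$:
$$s_{\{u,v\}}(X)=X_{u,n+v}+X_{v,n+u},\qquad s_\bot(X)=0 .$$
We fix the parameters
$$k=\lceil\epsilon m\rceil,\qquad t=\Big\lceil\frac2\epsilon\log\frac2\delta\Big\rceil,\qquad\beta=\sqrt{\frac{m\log n}{nt}},\qquad\lambda=32\beta t,$$
and note that $\epsilon m\le k\le2\epsilon m$. The scores define a probability distribution $p(X)$ on $\Omega$ by
$$\log p_e(X)=\beta s_e(X)-\Phi(X),\qquad\text{where}\quad\Phi(X)=\log\sum_{e\in\Omega}\exp(\beta s_e(X)).\tag{1}$$
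Our objective is
$$F_w(X)=\langle w,s(X)\rangle-\frac m\beta\,\Phi(X)+\lambda\log\det X .$$
Since $\Phi$ is convex, $F_w$ is strictly concave and has a unique maximizer on $\mathcal D$.

> **Algorithm 1: Fit and sample**
>
> 1. Find the maximizer $X$ of $F_w$ on $\mathcal D$, and let $p=p(X)$.
> 2. Draw $e_1,\dots,e_k$ independently from $p$.
> 3. Return the graph with weights $w'_e=\frac mk\,|\{j:e_j=e\}|$ for $e\in\binom V2$.

We analyze the algorithm with the exact maximizer. Section 4.4 shows that an approximate one is enough.

### 4.1 Properties of the relaxation

Let $\mathcal C\subset\mathcal D$ consist of the matrices $Z=I+zz^\top$ with $z=(\mathbf 1_S,\pm\mathbf 1_T)$ and $S,T\subseteq V$. For such a matrix, $\langle w,s(Z)\rangle=\pm\mathbf 1_S^\top A_w\mathbf 1_T$. Hence
$$d_{\rm cut}(w,w')=\max_{Z\in\mathcal C}\ \langle w-w',s(Z)\rangle.\tag{2}$$

The following is the only property of the maximizer that we use.

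**Observation 4.1.** *The matrix $X$ and the distribution $p$ in Algorithm 1 satisfy*
$$\langle w-mp,\ s(Z-X)\rangle+\lambda\,X^{-1}\bullet(Z-X)\le0\qquad\text{for all }Z\in\mathcal D.\tag{3}$$

*Proof.* The left-hand side is the derivative of $F_w$ at its maximizer $X$ in the feasible direction $Z-X$. □

### 4.2 Precision analysis

**Lemma 4.2.** *If $\|w\|_1\le m$, then $\langle w-mp,s(Z)\rangle\le\frac{2m\log n}\beta+2\lambda n$ for every $Z\in\mathcal D$.*

*Proof.* Since $X^{-1}\bullet Z\ge0$ and $X^{-1}\bullet X=2n$, inequality (3) gives
$$\langle w-mp,s(Z)\rangle\le\langle w-mp,s(X)\rangle+2\lambda n .$$
By (1), $\beta s_e(X)\le\Phi(X)$ for every $e$, and the case $e=\bot$ shows that $\Phi(X)\ge0$. Thus $\beta\langle w,s(X)\rangle\le m\Phi(X)$. Since the entropy of $p$ is at most $\log|\Omega|$, equation (1) also gives
$$\beta\langle p,s(X)\rangle=\Phi(X)+\sum_ep_e\log p_e\ge\Phi(X)-2\log n .$$
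Together these show that $\beta\langle w-mp,s(X)\rangle\le2m\log n$. □

**Lemma 4.3.** *We have $\mathbb E\big[\max_{Z\in\mathcal C}\langle mp-w',s(Z)\rangle\big]\le2\sqrt{mn/\epsilon}$.*

*Proof.* For fixed $Z\in\mathcal C$,
$$\langle mp-w',s(Z)\rangle=\frac mk\sum_{j=1}^k\big(\mathbb E[s_{e_j}(Z)]-s_{e_j}(Z)\big),$$
and the scores of $Z$ lie all in $[0,2]$ or all in $[-2,0]$. Moreover $\log|\mathcal C|\le\log(2\cdot4^n)\le2n$. By Proposition 3.1, the expected maximum is at most $2m\sqrt{n/k}\le2\sqrt{mn/\epsilon}$. □

### 4.3 Privacy analysis

Fix neighbors $w$ and $\tilde w$, of any total weight. Let $X,\tilde X$ be their maximizers and $p,\tilde p$ the corresponding distributions. Define
$$\ell_e=\log\frac{p_e}{\tilde p_e},\qquad J=\sum_{e\in\Omega}(p_e-\tilde p_e)\,\ell_e=\sum_{e\in\Omega}|p_e-\tilde p_e|\,|\ell_e| .$$
The two sums agree because $p_e-\tilde p_e$ and $\ell_e$ have the same sign.

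**Lemma 4.4.** *We have $|\ell_e|\le\frac1t$ for all $e\in\Omega$, and $J\le\frac1{8tm}$.*

*Proof.* Let $\Delta=X-\tilde X$ and $r=\|s(\Delta)\|_\infty$. Apply (3) to $w$ with $Z=\tilde X$, and to $\tilde w$ with $Z=X$. Adding the two inequalities gives
$$m\langle p-\tilde p,s(\Delta)\rangle+\lambda\,(\tilde X^{-1}-X^{-1})\bullet\Delta\ \le\ \langle w-\tilde w,s(\Delta)\rangle\ \le\ r.\tag{4}$$

Consider the first term. By (1), $\ell_e=\beta s_e(\Delta)-c$, where $c=\Phi(X)-\Phi(\tilde X)$ does not depend on $e$. The entries of $p-\tilde p$ sum to zero, so the first term equals $mJ/\beta$. Corresponding exponents in $\Phi(X)$ and $\Phi(\tilde X)$ differ by at most $\beta r$. Hence $|c|\le\beta r$ and $|\ell_e|\le2\beta r$.

For the second term, let $B=X^{-1/2}\Delta\tilde X^{-1/2}$. Since $\tilde X^{-1}-X^{-1}=\tilde X^{-1}\Delta X^{-1}$,
$$(\tilde X^{-1}-X^{-1})\bullet\Delta=\operatorname{tr}(B^\top B)=\|B\|_F^2 .$$
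The rows of $X^{1/2}$ and the columns of $\tilde X^{1/2}$ have squared lengths $X_{ii}\le2$ and $\tilde X_{jj}\le2$. So every entry of $\Delta=X^{1/2}B\tilde X^{1/2}$ has absolute value at most $2\|B\|_F$, and therefore $r\le4\|B\|_F$.

Now (4) yields
$$\frac m\beta\,J\ \le\ r-\frac{\lambda r^2}{16}.$$
The left-hand side is nonnegative, so $r\le16/\lambda$ and $|\ell_e|\le32\beta/\lambda=1/t$. The right-hand side is at most $4/\lambda$ for every $r$, so $J\le4\beta/(\lambda m)=1/(8tm)$. □

**Lemma 4.5.** *Algorithm 1 is $(\epsilon,\delta/2)$-differentially private.*

*Proof.* Let $\varphi(i)=\sum_ep_e\exp(i\ell_e)$. Then $\varphi(0)=1$ and $\varphi(i-1)=\sum_e\tilde p_e\exp(i\ell_e)$. For $i=1,\dots,t$ we have $|i\ell_e|\le1$ by Lemma 4.4. Using $\sum_e(p_e-\tilde p_e)=0$ and $|\exp(x)-1|\le2|x|$ for $|x|\le1$, we get
$$\varphi(i)-\varphi(i-1)=\sum_e(p_e-\tilde p_e)\big(\exp(i\ell_e)-1\big)\le2tJ\le\frac1{4m}.$$
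Summing over $i$ gives $\varphi(t)\le1+\frac t{4m}\le\exp(\frac t{4m})$.

A sequence $(e_1,\dots,e_k)$ is $\exp(L)$ times as likely on input $w$ as on input $\tilde w$, where $L=\sum_j\ell_{e_j}$. On input $w$, independence gives $\mathbb E[\exp(tL)]=\varphi(t)^k$. By Markov's inequality and $k\le2\epsilon m$,
$$\mathbb P_w(L>\epsilon)\le\exp\Big(\frac{kt}{4m}-\epsilon t\Big)\le\exp\Big(-\frac{\epsilon t}2\Big)\le\frac\delta2 .$$
So every set $Q$ of sequences satisfies
$$\mathbb P_w(Q)\le\mathbb P_w(Q\cap\{L\le\epsilon\})+\frac\delta2\le\exp(\epsilon)\,\mathbb P_{\tilde w}(Q)+\frac\delta2 .$$
The output graph is a fixed function of the sequence, so it satisfies the same bound. □

**Theorem 4.6.** *Algorithm 1 is $(\epsilon,\delta/2)$-differentially private. If $\|w\|_1\le m$, its expected error is $O\big(\sqrt{(mn/\epsilon)\log n\log(1/\delta)}\big)$.*

*Proof.* Privacy is Lemma 4.5. By (2) and Lemmas 4.2 and 4.3,
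$$\mathbb E[d_{\rm cut}(w,w')]\le\frac{2m\log n}\beta+64\beta tn+2\sqrt{\frac{mn}\epsilon}=66\sqrt{mnt\log n}+2\sqrt{\frac{mn}\epsilon},$$
and $t=O(\epsilon^{-1}\log(1/\delta))$. □

### 4.4 Implementation remarks

**Lemma 4.7.** *Let $\eta=\delta/(6m)$. For every $w$, the output of Algorithm 1 can be sampled up to total variation distance $\eta$. If $\|w\|_1\le m$, this takes time polynomial in $n$ and $\log(m/\delta)$.*

*Proof.* We use Theorem 3.2 to find $\hat X\in\mathcal D$ with $F_w(\hat X)\ge F_w(X)-\eta^2/\beta$, and draw the $k\le n^3$ samples from $\hat p=p(\hat X)$. By (1),
$$\mathrm{KL}(p\,\|\,\hat p)=\Phi(\hat X)-\Phi(X)-\beta\langle p,s(\hat X-X)\rangle .$$
Therefore
$$F_w(\hat X)-F_w(X)+\frac m\beta\,\mathrm{KL}(p\,\|\,\hat p)=\langle w-mp,s(\hat X-X)\rangle+\lambda\log\frac{\det\hat X}{\det X}\le0,$$
by the concavity of $\log\det$ and (3). So $\mathrm{KL}(p\,\|\,\hat p)\le\eta^2/m$. Since $k\le m$, the divergence between the two sequences of samples is at most $\eta^2$. By Pinsker's inequality, their total variation distance is at most $\eta$.

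It remains to check the running time. In the Frobenius norm on symmetric matrices, $\mathcal D$ contains the ball of radius $1/2$ around $\frac32I$ and lies in the ball of radius $4n$ around $0$. Separation amounts to checking the diagonal and testing positive semidefiniteness, and $F_w$ and its gradient have explicit formulas. A matrix in $\mathcal D$ is $I$ plus a positive semidefinite matrix with diagonal at most $1$, so its scores lie in $[-2,2]$. Hence $|F_w|\le4m+2m\beta^{-1}\log n+2\lambda n$ on $\mathcal D$. As $1/\epsilon\le m$, both this bound and $\beta/\eta^2$ are polynomial in $n$, $m$ and $1/\delta$. They enter Theorem 3.2 only through their logarithms. □

*Proof of Theorem 1.1.* Outside the two trivial ranges, we run Algorithm 1 as in Lemma 4.7. Compared with Theorem 4.6, the additive privacy parameter grows by at most $(1+\exp(\epsilon))\eta\le\delta/2$. The input and the output both have total weight at most $m$, so their cut distance never exceeds $2m$. Thus the expected error grows by at most $2m\eta\le1$. □

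## 5 Open problems

The mechanisms of [11, 18] reach nearly linear additive error by allowing a small multiplicative error. Can this guarantee also be obtained by sampling from the solution of a single convex program?

For inverse-polynomial $\delta$, our bound exceeds the one that follows from [18] by a factor of order $\sqrt{\log n}$. Can Algorithm 1, or an equally simple variant, close this gap?

## References

[1] A. Aamand, J. Y. Chen, M. Dalirrooyfard, S. Mitrović, Y. Nevmyvaka, S. Silwal, and Y. Xu. Breaking the $n^{1.5}$ additive error barrier for private and efficient graph sparsification via private expander decomposition. In *ICML*, 2025.

[2] M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar, and L. Zhang. Deep learning with differential privacy. In *CCS*, 2016.

[3] N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.*, 35(4):787–803, 2006.

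[4] J. Blocki, A. Blum, A. Datta, and O. Sheffet. The Johnson–Lindenstrauss transform itself preserves differential privacy. In *FOCS*, 2012.

[5] M. Boedihardjo, T. Strohmer, and R. Vershynin. Private sampling: a noiseless approach for generating differentially private synthetic data. arXiv:2109.14839, 2021.

[6] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[7] O. Bousquet and A. Elisseeff. Stability and generalization. *J. Mach. Learn. Res.*, 2:499–526, 2002.

[8] S. Bubeck. Convex optimization: Algorithms and complexity. *Found. Trends Mach. Learn.*, 8(3–4):231–357, 2015.

[9] M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In *TCC*, 2016.

[10] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

[11] M. Eliáš, G. Kamath, J. Kulkarni, G. Z. Li, J. Liu, S. Mahabadi, P. Peng, J. Tarnawski, H. Xu, and Z. Zou. Polynomial-time differentially private synthetic graph release with nearly-linear additive error. arXiv:2611.06670, 2026.

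[12] M. Eliáš, M. Kapralov, J. Kulkarni, and Y. T. Lee. Differentially private release of synthetic graphs. In *SODA*, pages 560–578, 2020.

[13] C. Fan, J. Liu, P. Peng, H. Xu, and Z. Zou. Private approximation of graph spectra and cuts via spectral amplifiers. arXiv:2607.18846, 2026.

[14] M. Gaboardi, E. J. Gallego Arias, J. Hsu, A. Roth, and Z. S. Wu. Dual Query: Practical private query release for high dimensional data. arXiv:1402.1526, 2014.

[15] T. González, C. Guzmán, and C. Paquette. Mirror descent algorithms with nearly dimension-independent rates for differentially-private stochastic saddle-point problems. arXiv:2403.02912, 2024.

[16] A. Gupta, A. Roth, and J. Ullman. Iterative constructions and private data release. In *TCC*, 2012.

[17] J. Hsu, A. Roth, and J. Ullman. Differential privacy for the analyst via private equilibrium computation. arXiv:1211.0877, 2012.

[18] C. Liu and B. Meng. Tight bounds for differentially private cut release. arXiv:2611.19538, 2026.

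[19] J. Liu, J. Upadhyay, and Z. Zou. Optimal bounds on private graph approximation. In *SODA*, 2024. arXiv:2309.17330.

[20] G. Micali, C. Lezane, and A. Betken. Differentially private algorithms for linear queries via stochastic convex optimization. arXiv:2411.00921, 2024.

[21] I. Mironov. Rényi differential privacy. In *CSF*, 2017.

[22] P. Peng and H. Xu. Differentially private synthetic graphs preserving triangle-motif cuts. In *COLT*, 2025. arXiv:2507.14835.
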